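\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\nz}[1]{\|#1\|_{\Z}}
\allowdisplaybreaks

\title{Pattern Size Versus Age of Information in Massive Scale Networks with Well-Spread Update Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cyclic scheduler serves $N$ sources by repeating a stored pattern. Its weighted age of information (AoI) is at least the value $\Delta^*$ that would result if every source could transmit exactly periodically, each with its own ideal period. We ask how close a pattern of size $K$ can come to $\Delta^*$ when $N$ is large. We allow heterogeneous weights, random service times and packet errors, with parameters in fixed ranges, so that $\Delta^*$ and the ideal periods are of order $N$. We assume that these periods are evenly spread over a bounded number of intervals, down to a resolution $B$. We then construct a pattern in which every gap of every source has a mean duration within $B\,\mathrm{polylog}\,N$ of the ideal period, even though the channel is fully loaded. It follows that, for $N\le K\le cN^2/B$, the least excess over $\Delta^*$ is $N^3/K^2$ up to a polylogarithmic factor. For finitely many source types with integer mean service times, and random weights with a density bounded above and below on an interval, the least excess is $N^3/K^2+1/N$ up to polylogarithmic factors for all $K\geq N$, with high probability.
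\end{abstract}

\section{Introduction}\label{sec:intro}
The age of information (AoI) of a source is the time that has passed since the generation of its freshest update held by a monitor \cite{kaul,survey}. When thousands of sources share a channel without feedback, it is attractive to compute a transmission pattern off-line and repeat it. Liyanaarachchi, Ulukus and Akar \cite{source} study such \emph{cyclic schedulers} under heterogeneous service times and packet errors. Their scheduler, SAMS, obtains transmission frequencies from a convex program, rounds them to fit a pattern of size $K$, and spreads the packets of each source over the pattern.

Two steps of this design prompt our question. First, the convex program is initialized as though all sources could transmit periodically, while it is noted in \cite{source} that the sources may obstruct one another. Second, a parameter $\varepsilon$ enlarges the pattern so as to reduce the rounding error, at a cost in storage. Neither loss is quantified there. How much AoI must a massive network lose because its sources obstruct one another, and how large a pattern is needed to lose no more than that?

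One would expect the obstruction to be substantial. About $N$ packets separate two transmissions of a source. If periodic streams with unrelated periods are merged, each gap therefore fluctuates by about $\sqrt N$, and there is no idle time to absorb the fluctuation. We show that when the periods are diverse enough, the sources can cancel nearly all of one another's fluctuations. The obstruction then costs no more than the rounding, up to logarithmic factors.

Our contributions are as follows. The first two concern \emph{$B$-regular} networks, in which the source parameters lie in fixed ranges and the ideal periods are evenly spread down to a resolution $B$ (Definition~\ref{def:reg}).
\begin{itemize}
\item We construct a pattern of size $O(N^2/B)$ in which the mean duration of every gap is within $O(B\log^{22}N)$ of the ideal period of its source, on both sides (Theorem~\ref{thm:jitter}). Periods and mean service times may be real numbers.
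\item For $N\le K\le cN^2/B$, we show that the best pattern of size at most $K$ exceeds the periodic bound $\Delta^*$ by $N^3/K^2$, up to a polylogarithmic factor (Theorem~\ref{thm:trade}).
\item Networks with finitely many source types and random weights, drawn from a density bounded above and below on an interval, are $O(\log N)$-regular with high probability. For integer mean service times, their whole trade-off curve is $N^3/K^2+1/N$ up to polylogarithmic factors (Corollary~\ref{cor:random}). Ignoring these factors, the excess starts to vanish at $K=N^{3/2}$ and stops improving at $K=N^2$.
\item For the scenario MS1 of \cite{source}, we determine the optimal weighted AoI of cyclic scheduling within an additive error of $N^{-3/5+o(1)}$ (Corollary~\ref{cor:ms1}).
\end{itemize}
These results are asymptotic. The powers of $\log N$ are large and not optimized, and we make no claim about performance at present-day network sizes.

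Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:aoi} relates the AoI to the gaps of a pattern. Section~\ref{sec:sched} constructs the scheduler, and Section~\ref{sec:trade} derives the trade-off. Section~\ref{sec:ms} treats two massive scale scenarios, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}
Optimal and near-optimal cyclic schedulers for two heterogeneous sources are given in \cite{gamgam} without packet errors, and in \cite{two,source} with them. For many sources, Eywa \cite{eywa} builds almost uniform schedules for identical service times, while SAMS \cite{akar,source} handles the general model without a performance guarantee. Conditions under which an exactly periodic schedule attains an AoI lower bound are studied in \cite{zhu}.

The bound $\Delta^*$ is a form of the square-root rule of data broadcasting \cite{ammar}, which was extended to unequal lengths and errors in \cite{vaidya}. Data broadcasting has an approximation scheme for unit lengths \cite{ksy} and a constant-factor approximation for general lengths \cite{ks}. A fixed relative error, however, allows an additive error of order $N$. The periodic and low-jitter schedulers of \cite{bnp,bp} allow general lengths, but in our scaling their guarantees leave the periods uncertain by a power of $N$.

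In pinwheel scheduling, packets have unit length and each source has a deadline on its gaps. Instances with smallest deadline $a$ and density $1-O(a^{-1/2})$ are schedulable \cite{bamboo}, and the regime of large deadlines is studied further in \cite{pinwheel}. A deadline does not exclude occasional very short gaps, whereas the AoI depends on the mean square deviation (Lemma~\ref{lem:aoi}). Knowing only that no gap exceeds its period by more than $\eta$ bounds the excess AoI by $O(\eta)$. A two-sided guarantee bounds it by $O(\eta^2/N)$. We know of no earlier two-sided polylogarithmic guarantee at full load for well-spread periods, even for unit lengths.

Our construction is related in spirit to Gaussian walks under linear constraints in discrepancy theory \cite{lm}, and to the use of slightly biased samples to reduce discrepancy \cite{thinning}. Its analysis uses Bernstein's inequality, the matrix Chernoff bound \cite{tropp}, and Gallagher's proof of the large sieve \cite{gallagher}.

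\section{System Model}\label{sec:model}
We use the generate-at-will model of \cite{source}. The service time of source-$n$, $1\le n\le N$, has mean $s_n$ and variance $v_n$. Its packets are dropped with probability $p_n$ and delivered with probability $u_n=1-p_n$. All service times and drops are independent, and the channel never idles. The weighted AoI is $\E[\Delta]=\sum_n w_n\E[\Delta_n]$, where $\sum_nw_n=1$.

A pattern $P$ contains source-$n$ exactly $K_n\ge1$ times. Its size is $\sum_nK_n$ and its mean duration is $L_P=\sum_nK_ns_n$. The \emph{gap} $G_{n,i}$ is the mean time from the end of the $i$th source-$n$ transmission to the end of the next one. Thus $\sum_{i=1}^{K_n}G_{n,i}=L_P$, and the average gap is $\bar T_n=L_P/K_n$.

Define the \emph{ideal periods} $T_n$ and the \emph{periodic bound} $\Delta^*$ by
\begin{align}
\beta_n=\frac{w_n(1+p_n)}{2u_n},\qquad T_n=\sqrt{\frac{\nu s_n+v_n/2}{\beta_n}},\qquad
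\Delta^*=\sum_{n}\Big(w_ns_n+\beta_nT_n+\frac{v_n}{2T_n}\Big),
\end{align}
where $\nu$ is the unique number for which $\sum_ns_n/T_n=1$. The \emph{excess} of a pattern is $\cE(P)=\E[\Delta]-\Delta^*$. Let $\cE_K$ be its minimum over patterns of size at most $K$, and $\cE_\infty$ its infimum over all patterns.

Fix a constant $C\ge2$. The constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $C$, and $N$ is sufficiently large in terms of $C$. We write $\Lambda=\log N$, and $\nz{x}$ for the distance from $x$ to the nearest integer. A network is \emph{bounded} if $s_n,Nw_n\in[1/C,C]$, $v_n\le C$ and $u_n\ge1/C$ for all $n$. In this case $\beta_n\asymp1/N$, and hence $\nu\asymp N$, $T_n\asymp N$ and $\Delta^*\asymp N$.

\begin{definition}\label{def:reg}
Let $1\le B\le N$. A family of periods is \emph{$B$-spread at scale $N$} if it lies in an interval $I\subset[N/C,CN]$ of length at least $N/C$, and every closed subinterval of $I$ of length $\ell\ge B$ contains between $\ell/C$ and $C\ell$ of its members. A bounded network is \emph{$B$-regular} if its sources can be divided into at most $C$ classes, each with $B$-spread ideal periods.
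\end{definition}

A $B$-regular network is also $B'$-regular for $B\le B'\le N$. No arithmetic relation between the periods is required.

\section{AoI Analysis}\label{sec:aoi}
We first show that the excess is a weighted mean square deviation of the gaps.

\begin{lemma}\label{lem:aoi}
For any network and pattern, let $Q_n=L_P^{-1}\sum_{i=1}^{K_n}(G_{n,i}-T_n)^2$. Then
\begin{align}
\frac12\sum_nu_n^3\beta_nQ_n\le\cE(P)\le\sum_n\beta_nQ_n .
\end{align}
\end{lemma}

\begin{Proof}
Let $Y$ be the time between consecutive source-$n$ deliveries. By \cite[Section~4.2]{source}, $\E[\Delta_n]=s_n+\E[Y^2]/(2\E[Y])$, where $Y$ starts at a uniformly chosen appearance of the source and covers $r$ gaps with probability $u_np_n^{r-1}$. Let $\sigma_{n,r}^2$ be the variance of $G_{n,i}+\dots+G_{n,i+r-1}$ over uniform $i$. Given $r$, the mean of $Y$ is $r\bar T_n$, and its second moment is $r^2\bar T_n^2+\sigma_{n,r}^2+r\sum_mK_mv_m/K_n$. Averaging over $r$ gives
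\begin{align}
\E[\Delta_n]=s_n+\frac{1+p_n}{2u_n}\bar T_n+\sum_m\frac{v_m}{2\bar T_m}+\frac{u_n^2}{2\bar T_n}\sum_{r\ge1}p_n^{r-1}\sigma_{n,r}^2 .
\end{align}
Since $0\le\sigma_{n,r}^2\le r^2\sigma_{n,1}^2$, the last term multiplied by $w_n$ equals $\theta_n\beta_n\sigma_{n,1}^2/\bar T_n$ for some $\theta_n\in[u_n^3/2,1]$. Using $v_n/2=\beta_nT_n^2-\nu s_n$ and $\sum_ns_n/\bar T_n=\sum_ns_n/T_n=1$, we obtain
\begin{align}
\cE(P)=\sum_n\frac{\beta_n}{\bar T_n}\big((\bar T_n-T_n)^2+\theta_n\sigma_{n,1}^2\big).
\end{align}
The lemma follows because $Q_n=((\bar T_n-T_n)^2+\sigma_{n,1}^2)/\bar T_n$.
\end{Proof}

In particular, $\Delta^*$ is a lower bound for every pattern. In a bounded network we have $\sum_nK_n\le CL_P$, so that
\begin{align}
\cE(P)\lesssim \frac1N\max_{n,i}\,(G_{n,i}-T_n)^2. \label{eq:upper}
\end{align}

\section{A Nearly Periodic Cyclic Scheduler}\label{sec:sched}
This section proves the following theorem.

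\begin{theorem}\label{thm:jitter}
Every $B$-regular network has a pattern of size $O(N^2/B)$ such that $|G_{n,i}-T_n|\lesssim B\log^{22}N$ for all $n$ and $i$.
\end{theorem}

We give source-$n$ a sequence of \emph{marks} $x_{n,i}$, $i\in\Z$, on a virtual time axis, and transmit packets in the order of their marks. The \emph{work} of an interval is the sum of $s_n$ over the marks $x_{n,i}$ that it contains. We need the marks of each source to be nearly periodic and the total work to be nearly uniform.

\begin{proposition}\label{prop:marks}
Let $1\le B\le N/\Lambda^{22}$ and $L=N^2/B$. Let $S$ be a set of sources with $s_n\in[1/C,C]$ whose periods $T_n$ are $B$-spread at scale $N$. Put $\rho=\sum_{n\in S}s_n/T_n$ and $K_n=\lceil L/T_n\rceil$. There are marks with $x_{n,i+K_n}=x_{n,i}+L$ such that
\begin{itemize}
\item[(a)] $x_{n,i+1}-x_{n,i}=T_n+O(B\Lambda^{20})$ for all $n\in S$ and $i\in\Z$;
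\item[(b)] every interval of length $\ell$ has work $\rho\ell+O\big(B\Lambda^{22}(1+\ell/N)\big)$.
\end{itemize}
\end{proposition}

In this proposition $N$ is only a scale parameter and need not be an integer. The idea of the proof is as follows. Shifting the marks of a source by a slowly varying amount hardly changes its gaps. It does change the Fourier coefficient of the work at any frequency $\omega$ for which $\omega T_n$ is close to an integer. When the periods are spread, every frequency that matters has many such sources. We apply random shifts of geometrically decreasing size. At each level, each half of the sources biases its shifts slightly, so as to cancel the fluctuation that the other half created at the previous level.

\subsection{Schedule Construction}
\paragraph{Rounded periods.} Let $\tau_n=L/K_n$, so that $0\le T_n-\tau_n\le C^2B$. Let $\tilde I=[\tau_-,\tau_+]$ be the interval $I$ of Definition~\ref{def:reg}, extended by $2C^2B$ at each end. The distance $d_n$ from $\tau_n$ to the nearer end of $\tilde I$ is at least $B$. Sort the sources by $\tau_n$ and assign them alternately to two halves $S_1$ and $S_2$. Definition~\ref{def:reg} gives:
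\begin{itemize}
\item[(R1)] Any interval of length $\ell\ge B$ contains $O(\ell)$ of the $\tau_n$.
\item[(R2)] Any subinterval of $\tilde I$ of length $\ell\ge\Lambda B$ contains $\gtrsim\ell$ of the $\tau_n$ of each half.
\end{itemize}

\paragraph{Levels.} Level $j$ uses $M_j$ windows per source, each with about $m_j$ marks, and shifts of size about $\lambda_j$. We set
\begin{align}
M_j=2^{j+1}\lceil\Lambda^{20}\rceil,\quad m_j=\frac{L}{NM_j},\quad \lambda_j=\frac{N}{2^j\Lambda^2},\quad \Omega_j=\frac{\Lambda}{\lambda_j},\quad D=\frac{\lambda_j}{m_j}\asymp B\Lambda^{18}.
\end{align}
Here $D$ does not depend on $j$, and $K_n/M_j\asymp m_j$. The last level $J$ is defined by $\Lambda\le m_J<2\Lambda$. Since $m_0\ge\Lambda^2/3$, we have $1\le J\lesssim\Lambda$.

Let $h(t)=\cos(\pi t/2)$ for $|t|\le1$ and $h(t)=0$ otherwise, so that $\sum_{k\in\Z}h(t-k)^2=1$. Let the $U_n$ be independent and uniform on $[0,L)$. The marks evolve as
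\begin{align}
x^0_{n,i}=U_n+i\tau_n,\qquad x^j_{n,i}=x^{j-1}_{n,i}+\lambda_j\sum_{k\in\Z}h\Big(\frac{M_ji}{K_n}-k\Big)z_{j,n,k},\label{eq:update}
\end{align}
where $z_{j,n,k}$ is $M_j$-periodic in $k$. Let $\cF_j$ be the $\sigma$-field of the draws at levels $0,\dots,j$, and let $\cF_{-1}$ be trivial. Let $\gamma$ be the standard normal law conditioned on $[-\Lambda,\Lambda]$. Given $\cF_{j-1}$, the variables $z_{j,n,k}$ with $n\in S$ and $0\le k<M_j$ are independent, with laws
\begin{align}
(1+c_{j,n,k}\,z)\,\gamma(dz),\qquad |c_{j,n,k}|\le\Lambda^{-2}.\label{eq:tilt}
\end{align}
The \emph{biases} $c_{j,n,k}$ are $\cF_{j-1}$-measurable, and they are zero for odd $k$. Since $h$ is Lipschitz, the total shifts $\zeta^j_{n,i}=x^j_{n,i}-x^0_{n,i}$ always satisfy
\begin{align}
|\zeta^j_{n,i}|\le 2N/\Lambda,\qquad |\zeta^j_{n,i+1}-\zeta^j_{n,i}|\lesssim J\Lambda D\lesssim\Lambda^2D.\label{eq:slow}
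\end{align}
Thus part (a) of Proposition~\ref{prop:marks} holds for the marks $x^J_{n,i}$, whatever the biases are.

\paragraph{Biases.} Write $\iota=\sqrt{-1}$ and $e(t)=\exp(2\pi\iota t)$. A \emph{frequency} is a nonzero element of $L^{-1}\Z$. It is \emph{resonant} if $\omega\tilde I$ contains an integer, in which case $|\omega|\gtrsim1/N$. Let $R_j$ be the set of resonant frequencies with $|\omega|\le\Omega_j$. Let $V_j$ be the real Euclidean space of functions $y:R_j\to\mathbb C$ with $y(-\omega)=\overline{y(\omega)}$, under the inner product
\begin{align}
\langle f,y\rangle=\frac1L\sum_{\omega\in R_j}f(\omega)\overline{y(\omega)}.
\end{align}
Its dimension is at most $N^2$ for $j\le J+1$. For $r\in\{1,2\}$ and any frequency $\omega$, define
\begin{align}
\Phi^j_r(\omega)=\frac{1}{2\pi\iota\omega}\sum_{n\in S_r}s_n\sum_{i=1}^{K_n}e(\omega x^j_{n,i}),\qquad
a_{j,n,k}(\omega)=s_n\sum_{i\in\Z}h\Big(\frac{M_ji}{K_n}-k\Big)e(\omega x^{j-1}_{n,i}).
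\end{align}
The sum $\Phi^j=\Phi^j_1+\Phi^j_2$ measures how far the work is from uniform, and $a_{j,n,k}$ is the effect of one bias. We regard $\Phi^j_r$ as a vector in $V_{j+1}$ and $a_{j,n,k}$ as a vector in $V_j$. Put
\begin{align}
W^j_r=\Phi^j_r-\E[\Phi^j_r\mid\cF_{j-1}],\qquad A_{j,r}=\sum_{n\in S_r}\ \sum_{k\text{ even}}a_{j,n,k}\otimes a_{j,n,k},
\end{align}
where $(a\otimes a)y=\langle a,y\rangle a$. Here and below, sums over windows run over $0\le k<M_j$. For $n\in S_r$ and even $k$, the bias is
\begin{align}
c_{j,n,k}=-\lambda_j^{-1}\big\langle A_{j,r}^{-1}a_{j,n,k},\,W^{j-1}_{3-r}\big\rangle.\label{eq:bias}
\end{align}
Level $j$ \emph{fails} if some $A_{j,r}$ is singular or some value in \eqref{eq:bias} exceeds $\Lambda^{-2}$ in modulus. All biases of a failed level are set to zero, so the process in Algorithm~\ref{alg:marks} is always defined.

\begin{algorithm}[t]
\caption{Construction of the marks of one class}\label{alg:marks}
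\begin{algorithmic}
\State Compute $K_n$, $\tau_n$, $S_1$ and $S_2$. Draw the $U_n$ and set $x^0_{n,i}=U_n+i\tau_n$.
\For{$j=1$ \textbf{to} $J$}
\State Compute the biases \eqref{eq:bias}. If the level fails, set them all to zero.
\State Draw the $z_{j,n,k}$ from \eqref{eq:tilt} and update the marks by \eqref{eq:update}.
\EndFor
\State \textbf{Output:} the marks $x^J_{n,i}$.
\end{algorithmic}
\end{algorithm}

\subsection{Characteristics of the Construction}
A quantity is \emph{negligible} if it decays faster than every power of $N$, as $e^{-c\Lambda^2}$ does. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. All our estimates are uniform, so we may intersect polynomially many such events. The total variation distance between $\gamma$ and the standard normal law is negligible. We write $\E_0$ for expectation in the process whose biases are all zero.

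The first lemma counts the sources that can act on a given frequency.

\begin{lemma}\label{lem:count}
Let $1\le j\le J$, $\omega\in R_{j+1}$ and $1/(\Lambda m_j)\le\delta\le1/4$. Each half contains $\asymp\delta N$ sources with $\nz{\omega\tau_n}\le\delta$.
\end{lemma}

\begin{Proof}
The condition places $\tau_n$ in one of the disjoint intervals with center $q/\omega$, $q\in\Z$, and radius $\delta/|\omega|$. This radius is at least $D/(2\Lambda^2)\ge\Lambda B$, and it is $O(N)$. At most $|\omega||\tilde I|+2\lesssim|\omega|N$ of the intervals meet $\tilde I$, so (R1) gives the upper bound. At least $\max(1,\lfloor|\omega||\tilde I|\rfloor)\gtrsim|\omega|N$ of them are centered in $\tilde I$. Each of these meets $\tilde I$ in length at least $\min(\delta/|\omega|,|\tilde I|)\gtrsim\delta/|\omega|$, so (R2) gives the lower bound.
\end{Proof}

For $j\ge1$, the change $\Phi^j_r(\omega)-\Phi^{j-1}_r(\omega)$ is the sum over $n\in S_r$ and $k$ of
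\begin{align}
b_{j,n,k}(\omega)=s_n\sum_{i:\ k\le M_ji/K_n<k+1}\ \int_{x^{j-1}_{n,i}}^{x^j_{n,i}}e(\omega t)\,dt .
\end{align}
We regard $b_{j,n,k}$ as a vector in $V_{j+1}$. The next lemma shows that no single source has much influence.

\begin{lemma}\label{lem:one}
For all $1\le j\le J$ and $n\in S$, and for every outcome of the draws,
\begin{align}
\Big\|\sum_ka_{j,n,k}\otimes a_{j,n,k}\Big\|\lesssim\Lambda^{-17},\qquad
\Big\|\sum_kb_{j,n,k}\otimes b_{j,n,k}\Big\|\lesssim\Lambda^{-15}\lambda_j^2 .
\end{align}
\end{lemma}

\begin{Proof}
For $y$ in $V_j$ or $V_{j+1}$, let $f(t)=L^{-1}\sum_\omega\overline{y(\omega)}e(\omega t)$. This function is real, with $\int_0^Lf^2=\|y\|^2$ and $\int_0^Lf'^2\lesssim\Omega_j^2\|y\|^2$. On any interval, $f^2$ is at most its average plus the integral of $|2ff'|$. Hence points $t_i$ that are $\gtrsim N$ apart modulo $L$ satisfy
\begin{align}
\sum_if(t_i)^2\lesssim(N^{-1}+\Omega_j)\|y\|^2\lesssim\Omega_j\|y\|^2 .
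\end{align}
By \eqref{eq:slow}, this applies to any points $t_i$ between $x^{j-1}_{n,i}$ and $x^j_{n,i}$, $1\le i\le K_n$.

Now $\langle a_{j,n,k},y\rangle$ is a sum of $O(m_j)$ values $f(x^{j-1}_{n,i})$ with bounded coefficients, and each mark belongs to at most two windows. The Cauchy--Schwarz inequality gives $\sum_k\langle a_{j,n,k},y\rangle^2\lesssim m_j\Omega_j\|y\|^2$, and $m_j\Omega_j=\Lambda/D\lesssim\Lambda^{-17}$. By the mean value theorem, $\langle b_{j,n,k},y\rangle$ is a sum of $O(m_j)$ values $f(t_i)$ with coefficients $O(\Lambda\lambda_j)$. The second bound follows in the same way.
\end{Proof}

The biases depend on the past in a complicated way. The following lemma lets us compute with the unbiased process instead. We use the matrix Chernoff bound \cite{tropp} in this form: if independent positive semidefinite $d\times d$ matrices have norms at most $R$ and their sum has mean $\Id$, then for $0<\epsilon\le1$ all eigenvalues of the sum lie in $[1-\epsilon,1+\epsilon]$, except with probability at most $2d\exp(-\epsilon^2/(3R))$.

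\begin{lemma}\label{lem:compare}
Let $X=\sum_{n\in S}X_n$, where each $X_n$ is a finite sum of positive semidefinite operators on a space of dimension at most $N^2$. Suppose that each of these operators is a fixed function of $U_n$ and of at most three variables $z_{l,n,k}$ from each level $l\le j$. Suppose also that $\|X_n\|\le\kappa\Lambda^{-4}$ always, where $\kappa>0$ is deterministic. Then w.o.p., in the semidefinite order,
\begin{align}
\kappa\Id+X\ \asymp\ \kappa\Id+\E[X\mid\cF_{j-1}]\ \asymp\ \kappa\Id+\E_0[X].
\end{align}
\end{lemma}

\begin{Proof}
Obtain $\Gamma_l$ from $\kappa\Id+X$ by keeping the draws at levels up to $l$ and integrating the later ones against $\gamma$. Thus $\Gamma_j=\kappa\Id+X$, and we set $\Gamma_{-1}=\kappa\Id+\E_0[X]$. Let $\bar\Gamma_l=\E[\Gamma_l\mid\cF_{l-1}]$. Each density in \eqref{eq:tilt} lies within $1\pm1/\Lambda$, and each operator involves at most three draws of level $l$. Therefore
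\begin{align}
(1-1/\Lambda)^3\,\Gamma_{l-1}\preceq\bar\Gamma_l\preceq(1+1/\Lambda)^3\,\Gamma_{l-1}.
\end{align}
Given $\cF_{l-1}$, different sources contribute independently to $\bar\Gamma_l^{-1/2}\Gamma_l\bar\Gamma_l^{-1/2}$. Their contributions have norms at most $\Lambda^{-4}$, because $\bar\Gamma_l\succeq\kappa\Id$. The remaining term $\kappa\bar\Gamma_l^{-1}$ is fixed and can be cut into equally small pieces. The matrix Chernoff bound gives $(1-1/\Lambda)\bar\Gamma_l\preceq\Gamma_l\preceq(1+1/\Lambda)\bar\Gamma_l$, except with probability $2N^2e^{-\Lambda^2/3}$. There are $O(\Lambda)$ levels, so these factors accumulate to at most a constant.
\end{Proof}

Both $a_{j,n,k}$ and $b_{j,n,k}$ involve at most three draws of each level. Moreover, if $f$ is one of these vectors, then under $\E_0$ the value $f(\omega)$ is $e(\omega U_n)$ times a quantity independent of $U_n$. Distinct frequencies are therefore uncorrelated, and
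\begin{align}
\E_0\langle f,y\rangle^2=\frac1{L^2}\sum_\omega\E_0|f(\omega)|^2\,|y(\omega)|^2.\label{eq:diag}
\end{align}
We can now show that either half is able to move $\Phi$ in every direction.

\begin{lemma}\label{lem:gram}
W.o.p., the least eigenvalue of $A_{j,r}$ is $\gtrsim\Lambda^{-2}$ for all $1\le j\le J$ and $r\in\{1,2\}$.
\end{lemma}

\begin{Proof}
Fix $\omega\in R_j$, $n$ and $k$, and let $h_i=h(M_ji/K_n-k)$. The difference $\zeta^{j-1}_{n,i}-\zeta^{j-1}_{n,i'}$ is a linear form in $O(\Lambda)$ draws, with coefficients $O(D|i-i'|)$. The sum $\sigma_{ii'}^2$ of its squared coefficients is thus $O(\Lambda D^2(i-i')^2)$. Up to a negligible error,
\begin{align}
\E_0|a_{j,n,k}(\omega)|^2=s_n^2\sum_{i,i'}h_ih_{i'}\cos\big(2\pi\omega\tau_n(i-i')\big)\exp(-2\pi^2\omega^2\sigma_{ii'}^2).
\end{align}
Suppose that $\nz{\omega\tau_n}\le\epsilon/m_j$, where $\epsilon$ is a small constant. Then the cosine is at least $1/2$ in every nonzero term. There are $\gtrsim m_j^2/\Lambda^2$ pairs with $h_i,h_{i'}\ge1/2$ and $|i-i'|\le m_j/\Lambda^2$, and these have $\omega^2\sigma_{ii'}^2\lesssim1/\Lambda$. Hence $\E_0|a_{j,n,k}(\omega)|^2\gtrsim m_j^2/\Lambda^2$.

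By Lemma~\ref{lem:count}, $S_r$ contains $\gtrsim N/m_j$ such sources, each with $M_j/2$ even windows. By \eqref{eq:diag}, the least eigenvalue of $\E_0[A_{j,r}]$ is
\begin{align}
\gtrsim\frac1L\cdot\frac N{m_j}\cdot M_j\cdot\frac{m_j^2}{\Lambda^2}=\Lambda^{-2}.
\end{align}
Now apply Lemma~\ref{lem:compare} with $\kappa=\Lambda^{-3}$, as Lemma~\ref{lem:one} permits.
\end{Proof}

Next, we bound the fluctuation created at one level.

\begin{lemma}\label{lem:noise}
Let $0\le j\le J$. Let $y\in V_{j+1}$ be determined by $\cF_{j-1}$ and the level-$j$ draws of $S_{3-r}$. Then w.o.p.\ $|\langle W^j_r,y\rangle|\le\Lambda^4\lambda_j\|y\|$.
\end{lemma}

\begin{Proof}
Condition on $\cF_{j-1}$ and on the level-$j$ draws of $S_{3-r}$. The latter are conditionally independent of the level-$j$ draws of $S_r$. We show that $\langle W^j_r,y\rangle$ splits into at most two sums of independent centered terms. The terms are $O(\Lambda^2\lambda_j\|y\|)$, and their variances add up to $O(\Lambda^4\lambda_j^2\|y\|^2)$ on an $\cF_{j-1}$-measurable event that holds w.o.p. On that event, Bernstein's inequality bounds the probability of a violation by $O(e^{-c\Lambda^2})$.

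\emph{Case $j=0$.} Here $\Lambda^2\lambda_0=N$. We have $W^0_r=\sum_{n\in S_r}f_n$, where $f_n(\omega)=s_nK_ne(\omega U_n)/(2\pi\iota\omega)$ if $\omega\tau_n\in\Z$, and $f_n(\omega)=0$ otherwise. These vectors are independent and centered, with $\|f_n\|^2\lesssim L^{-1}\sum_{q\ge1}(L/q)^2\lesssim N^2$. By (R1), a given $\omega\in R_1$ has $\omega\tau_n\in\Z$ for $O(|\omega|NB)$ sources. Hence
\begin{align}
\frac1L\sum_n|f_n(\omega)|^2\lesssim\frac{|\omega|NB}{L}\Big(\frac{L}{N\omega}\Big)^2=\frac N{|\omega|}\lesssim N^2 .
\end{align}
The variance bound follows from \eqref{eq:diag}, which also holds for $f_n$.

\emph{Case $j\ge1$.} The terms are the variables $\langle b_{j,n,k},y\rangle$ minus their conditional means. They are small enough by Lemma~\ref{lem:one}. Among the level-$j$ draws, $b_{j,n,k}$ depends only on $z_{j,n,k}$ and $z_{j,n,k+1}$. Since $M_j$ is even, the terms with even $k$ are independent, and so are those with odd $k$.

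For the variance, write
\begin{align}
b_{j,n,k}(\omega)=s_ne(\omega U_n)\sum_i\alpha_i\,e(i\omega\tau_n),\qquad \alpha_i=\int_{\zeta^{j-1}_{n,i}}^{\zeta^j_{n,i}}e(\omega t)\,dt .
\end{align}
The sum has $O(m_j)$ consecutive terms. We have $|\alpha_i|\le2\Lambda\lambda_j$, and $|\alpha_{i+1}-\alpha_i|\lesssim\Lambda^2D$ by \eqref{eq:slow}. Since $m_jD=\lambda_j$, summation by parts gives
\begin{align}
|b_{j,n,k}(\omega)|\lesssim\Lambda^2\lambda_j\min\big(m_j,\nz{\omega\tau_n}^{-1}\big).
\end{align}
Lemma~\ref{lem:count}, applied to dyadic values of $\delta$, shows that the squares of these minima add up to $O(Nm_j)$ over $n$. Therefore
\begin{align}
\frac1L\sum_{n,k}|b_{j,n,k}(\omega)|^2\lesssim\frac{M_jNm_j}{L}\Lambda^4\lambda_j^2=\Lambda^4\lambda_j^2,\qquad\omega\in R_{j+1}.
\end{align}
By \eqref{eq:diag}, the operator $X=\sum_{n\in S_r}\sum_kb_{j,n,k}\otimes b_{j,n,k}$ has $\|\E_0[X]\|\lesssim\Lambda^4\lambda_j^2$. Lemmas~\ref{lem:one} and~\ref{lem:compare}, with $\kappa=\Lambda^4\lambda_j^2$, give the same bound for $\E[X\mid\cF_{j-1}]$ w.o.p. The conditional variances add up to at most $\langle y,\E[X\mid\cF_{j-1}]y\rangle$, as required.
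\end{Proof}

Finally, we show that only the fluctuation of the last level survives.

\begin{lemma}\label{lem:cancel}
W.o.p., no level fails and $\Phi^J-W^J_1-W^J_2$ is negligible on $R_{J+1}$.
\end{lemma}

\begin{Proof}
For $n\in S_r$, let $y=A_{j,r}^{-1}a_{j,n,k}$, with $y=0$ if $A_{j,r}$ is singular. This vector is determined by $\cF_{j-2}$ and the level-$(j-1)$ draws of $S_r$, so Lemma~\ref{lem:noise} applies to $\langle W^{j-1}_{3-r},y\rangle$. By Lemmas~\ref{lem:one} and~\ref{lem:gram}, w.o.p.\ $A_{j,r}$ is invertible and $\|y\|\lesssim\Lambda^2\Lambda^{-17/2}$. The values in \eqref{eq:bias} are then at most $2\Lambda^4\|y\|\lesssim\Lambda^{-5/2}$ in modulus. Hence w.o.p.\ no level fails.

Uniformly in real $\alpha$ and $|c|\le1$, the integral $\int e^{\iota\alpha z}(1+cz)\gamma(dz)$ equals $(1+\iota c\alpha)e^{-\alpha^2/2}$ up to a negligible error. At each level, a mark is moved by two draws. Their window coefficients have squares adding up to one, and at most one of the two draws is biased. Writing $\bar\Phi^j=\E[\Phi^j\mid\cF_{j-1}]$, we obtain, up to a negligible error,
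\begin{align}
\bar\Phi^j(\omega)=e^{-2\pi^2\lambda_j^2\omega^2}\Big(\Phi^{j-1}(\omega)+\lambda_j\sum_{n,k}c_{j,n,k}\,a_{j,n,k}(\omega)\Big).\label{eq:mean}
\end{align}
If level $j$ does not fail, \eqref{eq:bias} gives $\lambda_j\sum_{n\in S_r}\sum_kc_{j,n,k}a_{j,n,k}=-W^{j-1}_{3-r}$ in $V_j$. On $R_j$, the bracket in \eqref{eq:mean} therefore equals $\bar\Phi^{j-1}(\omega)$. On $R_{j+1}\setminus R_j$, the bracket is polynomially bounded and the exponential is at most $e^{-2\pi^2\Lambda^2}$. Since $\bar\Phi^0=0$ and there are $O(\Lambda)$ levels, $\bar\Phi^J$ is negligible on $R_{J+1}$.
\end{Proof}

\subsection{Proof of Near Periodicity}
\begin{Proof}[Proof of Proposition~\ref{prop:marks}]
Part (a) follows from \eqref{eq:slow}. We show that (b) holds w.o.p.\ for $x_{n,i}=x^J_{n,i}$. Let $F$ be a nondecreasing function such that $F(t)-F(t')$ is the work of $(t',t]$. Let $\tilde F$ be its convolution with the centered normal density of standard deviation $\lambda=\lambda_J<2\Lambda D$. Expanding in a Fourier series,
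\begin{align}
\tilde F(t)=\text{const}+\rho't-\frac1L\sum_{\omega\ne0}\Phi^J(\omega)\,e^{-2\pi^2\lambda^2\omega^2}e(-\omega t),\label{eq:series}
\end{align}
where $\rho'=\sum_{n\in S}s_n/\tau_n=\rho+O(B/N)$.

\emph{Resonant frequencies.} Those with $|\omega|>\Omega_{J+1}$ make a negligible contribution. The others contribute $-\langle\Phi^J,y_t\rangle$, where $y_t(\omega)=e^{-2\pi^2\lambda^2\omega^2}e(\omega t)$ and $\|y_t\|^2\lesssim1/\lambda$. Let $t$ range over the grid $(L/\lceil L\rceil)\Z$, which gives at most $\lceil L\rceil$ different vectors $y_t$. By Lemmas~\ref{lem:noise} and~\ref{lem:cancel}, w.o.p.\ the contribution is $O(\Lambda^4\sqrt\lambda)=O(\Lambda^4D)$ at every grid point.

\emph{Non-resonant frequencies.} We show that their contribution to \eqref{eq:series} always has derivative $O(\Lambda^4D/N)$. Smoothing does not increase the supremum norm, so we may drop the Gaussian factor. By conjugate symmetry we may take $\omega>0$.

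Such a frequency satisfies $q<\omega\tau_-<\omega\tau_+<q+1$ for some integer $q\ge0$. Thus $\omega\lesssim1/N$, and there are $O(1)$ possible values of $q$. Fix one, and let $H$ be the corresponding set of consecutive frequencies. Its contribution to the derivative is $\sum_ns_nL^{-1}\sum_{\omega\in H}\mu_n(\omega)e(-\omega t)$, where $\mu_n(\omega)=\sum_{i=1}^{K_n}e(\omega x_{n,i})$. By periodicity,
\begin{align}
(1-e(\omega\tau_n))\,\mu_n(\omega)=\sum_{i=1}^{K_n}\big(e(\omega x_{n,i+1})-e(\omega(x_{n,i}+\tau_n))\big).
\end{align}
Consequently,
\begin{align}
\frac1L\sum_{\omega\in H}\mu_n(\omega)e(-\omega t)=\sum_{i=1}^{K_n}\int_{x_{n,i}+\tau_n}^{x_{n,i+1}}\Psi_n(t'-t)\,dt',\qquad
\Psi_n(t)=\frac1L\sum_{\omega\in H}\chi_n(\omega)e(\omega t),\label{eq:kernel}
\end{align}
where
\begin{align}
\chi_n(\omega)=\frac{2\pi\iota\omega}{1-e(\omega\tau_n)}=\pi\iota\omega-\pi\omega\cot(\pi\omega\tau_n).
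\end{align}
On $H$ we have $\nz{\omega\tau_n}\ge\omega d_n$, so $|\chi_n|\lesssim1/d_n$. The real and imaginary parts of $\chi_n$ are monotone on $H$, because $x\cot x$ decreases between its poles for $x>0$. Since $|H|\lesssim L/N$, summation by parts gives
\begin{align}
|\Psi_n(t)|\lesssim\frac{1}{d_n\,(N+\mathrm{dist}(t,L\Z))}.
\end{align}
By \eqref{eq:slow}, the intervals of integration in \eqref{eq:kernel} have length $O(\Lambda^2D)$ and lie within $o(N)$ of the equally spaced points $x^0_{n,i+1}$. Summing the harmonic series bounds the left side of \eqref{eq:kernel} by $O(\Lambda^3D/(Nd_n))$. Finally, $\sum_n1/d_n\lesssim\Lambda$ by (R1) and $d_n\ge B$. This proves the bound on the derivative.

\emph{Removing the smoothing.} Since $\Lambda^4D\asymp B\Lambda^{22}$, any two grid points satisfy
\begin{align}
\tilde F(t)-\tilde F(t')=\rho(t-t')+O\big(B\Lambda^{22}(1+|t-t'|/N)\big).
\end{align}
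The function $F$ is nondecreasing and grows by $O(N+\ell)$ over a length $\ell$. Hence $\tilde F(t-\Lambda\lambda)-1\le F(t)\le\tilde F(t+\Lambda\lambda)+1$ for all $t$. The function $\tilde F$ is also nondecreasing, so we may round these arguments outward to grid points. Since $\Lambda\lambda\lesssim B\Lambda^{20}$, part (b) follows for intervals $(t',t]$. Moving the end points by one gives it for all intervals.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:jitter}]
If $B>N/\Lambda^{22}$, round robin suffices, since its gaps are $O(N)$. Otherwise, apply Proposition~\ref{prop:marks} to each class. List all marks in increasing order, breaking ties by source index. The resulting sequence repeats a pattern of size $\sum_nK_n\lesssim N^2/B$. The gap $G_{n,i}$ lies between the works of the open and closed intervals with end points $x_{n,i}$ and $x_{n,i+1}$. The values of $\rho$ for the classes add up to one, so (a) and (b) give $G_{n,i}=T_n+O(B\Lambda^{22})$.
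\end{Proof}

\begin{remark}\label{rem:needed}\rm
Boundedness alone does not give polylogarithmic deviations. Take unit service times and $M=\lfloor\epsilon N^{2/5}\rfloor$, with $\epsilon$ a small constant. Choose the weights so that $N-M$ fast sources have ideal period $T\asymp N$, and $M$ slow sources have ideal periods $6MT/(2M+k)$, $1\le k\le M$. Suppose that all gaps are within $\eta$ of their periods, where $1\le\eta\le N^{1/5}$.

A fast source completes exactly one packet in $(t,t+T]$, unless it completes one within $\eta$ of an end point. So the number $Z(t)$ of slow packets completed in this window is constant up to $O(\eta)$. On $[0,6MT]$, each slow source stays within $O(M\eta)$ of an arithmetic progression. Hence $Z$ differs by $O(M^2\eta/N)=O(\epsilon^2)$ on average from a sum of $M$ square waves with duty cycles in $[1/3,1/2]$. Its Fourier coefficients with indices $2M+1,\dots,3M$ are therefore bounded away from zero. Parseval's identity gives $\eta\gtrsim\sqrt M\asymp N^{1/5}$.
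\end{remark}

\section{Pattern Size Versus Weighted AoI}\label{sec:trade}
We now show that no pattern of comparable size improves on the construction by more than a polylogarithmic factor.

\begin{theorem}\label{thm:trade}
There is $c>0$, depending only on $C$, such that every $B$-regular network satisfies
\begin{align}
\frac{N^3}{K^2}\ \lesssim\ \cE_K\ \lesssim\ \frac{N^3}{K^2}\log^{44}N\qquad\text{for } N\le K\le\frac{cN^2}{B}.\label{eq:trade}
\end{align}
If the mean service times are integers, then also $\cE_\infty\gtrsim N^{-2}\sum_n\nz{T_n}^2$.
\end{theorem}

\begin{Proof}
Let $C_1\ge1$ be the constant in the size bound of Theorem~\ref{thm:jitter}, and let $B'=C_1N^2/K\ge B$. If $B'\le N$, that theorem gives a pattern of size at most $K$, whose excess is $O(B'^2\Lambda^{44}/N)$ by \eqref{eq:upper}. If $B'>N$, round robin has excess $O(N)=O(N^3/K^2)$. This proves the upper bound.

For the lower bounds, we use the elementary inequality
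\begin{align}
\frac{(x-T_n)^2}{x}\ge\frac{\eta^2}{T_n+\eta}\qquad\text{if }x>0\text{ and }|x-T_n|\ge\eta.\label{eq:elem}
\end{align}
Let $P$ have size at most $K$. Each average gap $\bar T_n$ is one of the numbers $L_P/k$, $k\ge1$. At most $2C^2K/N$ of these numbers are as large as $N/(2C)$. Let $\eta=\epsilon N^2/K$ with $\epsilon\le1/(2C)$. By regularity, the number of ideal periods within $\eta$ of one of these large values is
\begin{align}
\lesssim\frac KN(\eta+B)\le(\epsilon+c)N .
\end{align}
It is at most $N/2$ when $\epsilon$ and $c$ are small. Since $T_n\ge N/C$, every other source has $|\bar T_n-T_n|\ge\eta$. For these sources, $Q_n\ge(\bar T_n-T_n)^2/\bar T_n\gtrsim\eta^2/N$. Lemma~\ref{lem:aoi} now gives $\cE(P)\gtrsim\eta^2/N\asymp N^3/K^2$.

If the $s_n$ are integers, so are the gaps of every pattern. Apply \eqref{eq:elem} to each gap with $\eta=\nz{T_n}$, multiply by $G_{n,i}/L_P$, and sum over $i$. This gives $Q_n\gtrsim\nz{T_n}^2/N$, and Lemma~\ref{lem:aoi} completes the proof.
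\end{Proof}

\begin{remark}\rm
Algorithm~4 of \cite{source} uses the size $K=\lceil(1+\varepsilon)/f_{\min}\rceil$, where $f_{\min}$ is the least transmission frequency. In a bounded network, the first SAMS iteration gives $f_{\min}\asymp1/N$. If $B=o(N)$ and $\varepsilon$ stays bounded, as in SAMS-1 and SAMS-2, then \eqref{eq:trade} shows that the excess is at least a constant fraction of $\Delta^*$. This holds for every packet spreading rule.
\end{remark}

\section{Massive Scale Scenarios}\label{sec:ms}
\subsection{Random Weights}
Fix finitely many source types $(s,v,p)$ with $s>0$ and $p<1$, for instance one for each modulation and coding scheme. Let each type be held by at least a fixed positive fraction of the sources. Let $w_n=\hat w_n/\sum_m\hat w_m$, where the $\hat w_n$ are i.i.d.\ on a compact interval in $(0,\infty)$, with a density bounded above and away from zero there. Constants in this subsection depend on these data.

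\begin{corollary}\label{cor:random}
With probability tending to one as $N\to\infty$, this network is $O(\log N)$-regular and satisfies the upper bound in
\begin{align}
\Big(\frac{N^3}{K^2}+\frac1N\Big)\frac1{\log^{2}N}\ \lesssim\ \cE_K\ \lesssim\ \Big(\frac{N^3}{K^2}+\frac1N\Big)\log^{46}N\qquad\text{for all }K\ge N.
\end{align}
If the mean service times are integers, then with probability tending to one the lower bound holds as well, and $\cE_\infty\gtrsim1/N$.
\end{corollary}

\begin{Proof}
The network is always bounded. Within one type, $T_n=\alpha\xi_n$, where $\xi_n=\hat w_n^{-1/2}$ and the random factor $\alpha\asymp N$ is common to the type. The $\xi_n$ are i.i.d., with a density bounded above and below on an interval. Cut this interval into equal cells of length about $C_2\Lambda/N$, with $C_2$ a large constant. By the Chernoff bound, with probability tending to one every cell holds $\asymp\Lambda$ sources of each type. Taking the types as classes shows that the network is $O(\Lambda)$-regular.

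For a deterministic $\alpha\asymp N$ and a small constant $\epsilon$, the event $\nz{\alpha\xi_n}\le2\epsilon$ has probability at most $1/4$. Except with exponentially small probability, it occurs for at most half of the sources of the type. Take a union bound over the $O(N)$ values of $\alpha$ in a grid whose step is $\epsilon$ divided by the largest possible value of $\xi_n$. Whatever the actual $\alpha$ is, half of the sources then have $\nz{T_n}\ge\epsilon$. For integer $s_n$, Theorem~\ref{thm:trade} gives $\cE_\infty\gtrsim1/N$.

The bounds for $K$ up to a small constant times $N^2/\Lambda$ follow from \eqref{eq:trade}. For larger $K$, we have $N^3/K^2\lesssim\Lambda^2/N$, and $\cE_\infty\le\cE_K\lesssim\Lambda^{46}/N$ by monotonicity.
\end{Proof}

\subsection{Linearly Increasing Weights}
The scenario MS1 of \cite{source} has $s_n=1$, $v_n=p_n=0$ and $w_n=nw_1$. This network is not bounded, but Proposition~\ref{prop:marks} applies to its dyadic blocks.

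\begin{corollary}\label{cor:ms1}
In the scenario MS1, the infimum of the weighted AoI over all cyclic schedulers is
\begin{align}
\frac{4N+11}{9}+\frac{4\,\zeta(-1/2)}{3\sqrt N}+O\big(N^{-3/5}\log^{46}N\big),
\end{align}
where $\zeta(\cdot)$ is the Riemann zeta function.
\end{corollary}

\begin{Proof}
Let $\Sigma=\sum_{n\le N}\sqrt n=\frac23N^{3/2}+\frac12N^{1/2}+\zeta(-1/2)+O(N^{-1/2})$. Then $T_n=\Sigma/\sqrt n$, $\beta_n\asymp N/T_n^2$ and $\Delta^*=1+\Sigma^2/(N^2+N)$. This value of $\Delta^*$ equals the stated main terms up to $O(1/N)$. It remains to bound $\cE_\infty$ from above.

Form the blocks $M<n\le2M$ for $M=N/2,N/4,\dots$, as long as $M\ge N^{1/5}$. In time units of $g=(N/M)^{3/2}$, the periods of a block are $\asymp M$ and consecutive periods differ by $\asymp1$. They are therefore $B_0$-spread at scale $M$, with absolute constants $B_0$ and $C$. Apply Proposition~\ref{prop:marks} at scale $M$, choosing $B\in[B_0,2B_0)$ so that the cycle length $gM^2/B$ is a power of two. Give each of the remaining $O(N^{1/5})$ sources equally spaced marks with spacing $L'/\lceil L'/T_n\rceil=T_n+O(1)$, where $L'\ge N^3$ is a power of two. All marks then have the common period $L'$, and sorting them yields a pattern.

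In a block we have $g\asymp T_n/n$ and $gM\ge N$. Consecutive marks of a source in a block are thus $T_n+O(\Lambda^{20}T_n/n)$ apart. Adding over the $O(\Lambda)$ blocks and the remaining sources, an interval of length $\ell\lesssim N^{3/2}$ has work $\ell+O(\Lambda^{23}(1+\ell/N)+N^{1/5})$. Since $T_n\gtrsim N$, it follows that
\begin{align}
|G_{n,i}-T_n|\lesssim\frac{\Lambda^{23}T_n}{\max(n,N^{1/5})}+N^{1/5}=o(T_n).
\end{align}
In particular $\bar T_n\asymp T_n$, and Lemma~\ref{lem:aoi} gives
\begin{align}
\cE_\infty\lesssim N\sum_{n=1}^N\Big(\frac{\Lambda^{46}}{T_n\max(n,N^{1/5})^2}+\frac{N^{2/5}}{T_n^3}\Big)\lesssim\Lambda^{46}N^{-3/5},
\end{align}
which is the stated error.
\end{Proof}

\section{Conclusions}\label{sec:concl}
We have shown that the periodic operation used to initialize SAMS can nearly be realized in regular networks. When the resolution $B$ is polylogarithmic, all gaps can be kept within a polylogarithmic distance of ideal periods of order $N$, on a fully loaded channel with heterogeneous service times. A pattern of size $K\le cN^2/B$ need only lose $N^3/K^2$ in weighted AoI, up to logarithmic factors, and rounding the frequencies already forces this loss. For the random networks of Section~\ref{sec:ms} with integer mean service times, the loss levels off at $N^{-1+o(1)}$.

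Several questions remain. We do not know whether the logarithmic factors can be removed, and we have proved the $1/N$ floor only for integer mean service times. The exponent $3/5$ in Corollary~\ref{cor:ms1} is not claimed to be sharp. It would also be useful to find a simple deterministic spreading rule that achieves the same cancellation at moderate network sizes.

\end{document}
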